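\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\short}{\mbox{Short}}
\newcommand{\cut}{\mbox{Cut}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Forced moves and dead edges in the Shannon game on planar boards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steane showed that an edge in the Shannon game on vertices is dead when one of its ends surrounds a terminal-free set containing the other. We extend this to a polynomial-time rule that is sound on every graph, and prove that it finds {\em every} dead edge and dead vertex in any position reached on a planar board, including every Hex position. In such positions all dead vertices can be found in time linear in the size of the board, after which any edge can be tested in constant time. On a board with a single crossing the rule can miss a dead vertex.
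\end{abstract}

\maketitle

\section{Introduction}

The two players of the Shannon game take turns to claim vertices of a graph. One wants a path between two terminals and the other wants to block it. A vertex or edge is {\em dead} if it cannot affect the result, however the remaining vertices are shared out. Whatever is dead can be removed before any search for a strategy begins.

Bj\"ornsson {\em et al.} \cite{BHJR} observed that a vertex is live exactly when it lies on an induced path between the terminals. This is NP-complete to decide in general \cite{Bienstock,BHJR}, and for Hex they used local patterns. Steane \cite{Steane} introduced dead edges and gave graph-theoretic sufficient conditions for an edge or vertex to be dead. The principal one, theorem 14 of \cite{Steane}, says that $vw$ is dead if $v$ lies in a terminal-free set whose neighbourhood is contained in the closed neighbourhood of $w$.

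Exact methods are known for planar graphs. McDiarmid, Reed, Schrijver and Shepherd \cite{MRSS} gave a min-max theorem and a quadratic algorithm for induced circuits through two vertices. The induced disjoint paths algorithm of Kawarabayashi and Kobayashi \cite{KK} tests one vertex or edge of a planar graph in linear time, and hence all of them in quadratic time. Play does not preserve planarity, however, because a group of claimed vertices acts as a clique. The resulting graphs are string graphs, and on string graphs in general it is NP-complete to decide whether two given pairs can be joined by mutually induced paths \cite{ABPT}.

In this paper we show that Steane's theorem is the one-step case of a rule that can be iterated on any graph (theorem \ref{th:sound}). Our main result is that the iterated rule is necessary as well as sufficient in every position reached on a planar board, wherever the terminals lie (theorem \ref{th:main}). For these positions we then find all dead vertices in linear time, and test edges in constant time each (theorem \ref{th:linear}). This improves on the quadratic bound even when no move has been played.

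Several ingredients are borrowed. The rule is failed-literal probing, familiar from satisfiability solving, applied to the cutset criteria of \cite{Steane}. The use of potentials and of closed walks as obstructions follows \cite{MRSS} and Schrijver's cohomology method \cite{Schrijver}. Some polynomial test for a single vertex could presumably be extracted from that method as well; our contribution is the exact criterion and the linear bound for all vertices together. The algorithm uses layers in the manner of Baker \cite{Baker}.

\section{Game definition}

A {\em board} is a finite simple graph with two terminals $t_1,t_2$. The player \short\ colours non-terminal vertices black and the player \cut\ colours them white. The terminals count as black, and \short\ wins if a black path joins them.

Colouring $x$ white is equivalent to {\em cutting} it, which gives the graph $G-x$. Colouring it black is equivalent to {\em shorting} it, which gives the graph $G\ast x$ obtained by making the neighbours of $x$ into a clique and deleting $x$. Moves at different vertices commute.

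{\bf Definition} A {\em planar position} is a graph obtained from a planar board by cutting and shorting any number of non-terminal vertices.

The terminals need not share a face. Every Hex position is a planar position.

\subsection{Notation and terminology}

As in \cite{Steane}, $\Gamma(U)$ is the set of vertices outside $U$ with a neighbour in $U$, and $\Gamma[w]$ is the closed neighbourhood of $w$. The vertex $w$ {\em surrounds} $U$ if $\Gamma(U)\subseteq\Gamma[w]$. Cliques may be empty.

A {\em colouring} may leave some vertices {\em empty}, and a {\em completion} colours all of those. A {\em cluster} is a component of the black subgraph or of the white subgraph.

A non-terminal vertex is {\em dead} if its colour decides the winner in no completion. An edge is dead if its deletion changes the winner of no completion. Otherwise they are {\em live}. We use three elementary facts.
\begin{itemize}
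\item A vertex or edge is live if and only if it lies on an induced path between the terminals. (In one direction take a shortest black path; in the other, colour only the path black.)
\item For a non-terminal $x\ne v$, the vertex $v$ is dead in $G$ if and only if it is dead in both $G-x$ and $G\ast x$.
\item Let $G_e$ be $G$ with the edge $e$ subdivided by a new vertex $z$. Then $e$ is dead in $G$ if and only if $z$ is dead in $G_e$.
\end{itemize}

\section{Enclosure and forced moves}

{\bf Definition} A vertex $v$ is {\em enclosed} if it lies in a terminal-free set $U$ such that $\Gamma(U)$ is a clique or a terminal surrounds $U$.

These are the conditions of theorems 13 and 16 of \cite{Steane}. If the terminals are adjacent, or if the component of $v$ misses a terminal, then $v$ is enclosed: take for $U$ all the non-terminals of that component.

\begin{lemma}\label{lm:enclosed}
An enclosed vertex is dead, and it remains enclosed when any other vertex is cut or shorted.
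\end{lemma}

Proof: A path through $v$ between the terminals contains a vertex of $\Gamma(U)$ on each side of $v$. Under either condition on $U$ it therefore has a chord.

After a move at $x$, use the set $U\setminus\{x\}$. Its neighbourhood lies in $\Gamma(U)$ unless $x\in\Gamma(U)$ is shorted, in which case it can gain neighbours of $x$. If $\Gamma(U)$ was a clique, the new neighbourhood consists of former neighbours of $x$, so it is a clique. If $t_i$ surrounded $U$, then $x$ was adjacent to $t_i$, so the neighbours of $x$ now lie in $\Gamma[t_i]$. $\Box$

{\bf Definition} Fix $v$, and let $x$ be another non-terminal vertex. Shorting $x$ is a {\em forced move} if $v$ is enclosed in $G-x$. Cutting $x$ is a forced move if $v$ is enclosed in $G\ast x$. The vertex $v$ is {\em trapped} if it is enclosed after some sequence of forced moves, possibly empty. An edge $e$ is trapped if $z$ is trapped in $G_e$.

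Forced moves serve only to test $v$. They need not be good moves in the game.

\begin{theorem}\label{th:sound}
In every graph the following hold.\\
(i) A forced move does not change whether $v$ is dead. Hence trapped vertices and edges are dead.\\
(ii) Whether a vertex or edge is trapped can be decided in polynomial time, by making forced moves in any order.\\
(iii) If $w$ surrounds a terminal-free set $U$ containing $v$, then an edge $vw$ is trapped, with at most one forced move.
\end{theorem}

Part (iii) recovers theorem 14 of \cite{Steane}. An edge between two neighbours of a terminal (theorem 15 there) is trapped with no move at all.

Proof: (i) By lemma \ref{lm:enclosed}, $v$ is dead after the move opposite to the forced one. So it is dead in $G$ exactly when it is dead after the forced move.

(ii) Suppose that one sequence of forced moves encloses $v$, while another ends in a graph $G'$ with no enclosure and no forced move. We claim that each move of the first sequence has been made in $G'$. Assume this for the moves before the one at $x$, and apply lemma \ref{lm:enclosed}. If $x$ had the opposite colour in $G'$ then $v$ would be enclosed there, and if $x$ were still empty it would offer a forced move. This proves the claim. But then $v$ is enclosed in $G'$, a contradiction.

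It remains to test enclosure. The terminal $t_1$ surrounds a suitable $U$ if and only if the component of $v$ in $G-(\Gamma[t_1]\setminus\{v\})$ misses $t_2$, and likewise for $t_2$. For the clique condition, join a new vertex to both terminals and ask whether a clique separates it from $v$. This happens exactly when no piece of a decomposition by clique separators contains both vertices, and such a decomposition can be found in polynomial time \cite{Tarjan}.

(iii) We may remove $w$ from $U$. In $G_{vw}$ the vertex $w$ surrounds $U\cup\{z\}$, so we are done if $w$ is a terminal. Otherwise cutting $w$ would leave $z$ with a single neighbour, so shorting $w$ is forced. This makes the neighbourhood of $U\cup\{z\}$ a clique. $\Box$

\begin{theorem}\label{th:main}
In a planar position, a non-terminal vertex or an edge is dead if and only if it is trapped.
\end{theorem}

The proof occupies section \ref{s:rings}. The test itself uses only the graph $G$, and needs neither the original board nor a drawing. Two examples show that one can neither bound the number of forced moves nor drop planarity.

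{\bf Example 1} Let $k\ge2$. Take vertices $c_1,\ldots,c_{k+2}$, the last two being the terminals, and the edge $e=c_1c_2$. For $1\le j\le k$ add vertices $a_j,b_j$, each adjacent to $c_j$ and $c_{j+2}$, but omit $a_1$ and $b_k$. Finally add the {\em rungs} $b_ja_{j+1}$ for $1\le j<k$. This graph has $3k$ vertices. It is planar: run the odd and even chains along a cylinder and put the rungs alternately in the two gaps between them.

An induced path extending $e$ towards the terminals must leave $c_1$ by $b_1$, hence $c_2$ by $b_2$, and so on, until it has no way to leave $c_k$. So $e$ is dead. If any rung $b_ja_{j+1}$ is deleted, $e$ becomes live, by the path through $b_1,\ldots,b_j,a_{j+1},\ldots,a_k$ and all the $c_i$.

Suppose that $m$ forced moves trap $e$. They rely on $m+1$ enclosures. At most $5m$ rungs meet the closed neighbourhood of a played vertex. Any other rung lies in no triangle throughout, so deleting it can spoil an enclosure only when $\Gamma(U)$ consists of its two ends. Since every rung is needed, $k-1\le 5m+(m+1)$. Thus at least $(k-2)/6$ forced moves are necessary.

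{\bf Example 2} Join $v$ to all vertices of a cycle $a_1b_1a_2b_2$. Join each $a_i$ to $t_1$, and each $b_i$ to $t_2$, by a path of length two. This graph can be drawn with one crossing. A path through $v$ between the terminals has a chord $a_ib_j$, so $v$ is dead.

There is no forced move. Consider the four paths of length three from $v$ to a terminal. By symmetry we may suppose that a move is made on the one through $a_1$. An enclosing $\Gamma(U)$ must meet the other three, which neither $\Gamma[t_i]$ does. A clique meeting all three must contain $a_2,b_1,b_2$, so $a_1$ was shorted. But then the first path survives and avoids the clique. Hence $v$ is not trapped.

\section{Potentials and rings}\label{s:rings}

We now express liveness by a system of inequalities. Let $G$ be a connected planar position with non-adjacent terminals, and give each terminal a new pendant neighbour.

Draw the coloured board on the sphere. Subdivide every edge by a black vertex, delete the white vertices, and contract each black cluster. Discard loops, repeated edges, and components that miss the terminals. Then put a new white vertex in each face and join it to every corner of that face. The result is a triangulation $T$ of linear size, without loops but possibly with parallel edges. Its empty vertices are the non-terminals of $G$, and each completion has the same winner in $T$ as in $G$. Every triangle has one black, one white and one empty vertex; we call this colouring {\em normal}. Choose a triangle $\Delta_i$ containing $t_i$ and its pendant neighbour, and a point $p_i$ inside it.

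Fix a vertex $v$ of $T$ on neither $\Delta_1$ nor $\Delta_2$. The graph $T-v$ is connected. The lemmas of this section allow any colouring of $T-v$ in which the terminals are black.

Draw arcs from $v$ to $p_1$ and $p_2$ that meet only at $v$ and avoid the other vertices. The {\em gain} $\gamma_W$ of a walk $W$ in $T-v$ is the map obtained by applying $h\mapsto-h$ at each crossing of the first arc and $h\mapsto4-h$ at each crossing of the second. It lies in the group $D$ of maps $h\mapsto\pm h+4k$, $k\in\Z$, and depends only on the homotopy class of $W$ in the sphere minus $v,p_1,p_2$. The gain of a cycle is
\begin{itemize}
\item the identity, if $v,p_1,p_2$ lie on the same side of it;
\item a reflection with centre $\equiv0\pmod4$, if it separates $p_1$ from the other two;
\item a reflection with centre $\equiv2\pmod4$, if it separates $p_2$ from the other two;
\item a translation by $\pm4$, if it separates $v$ from the other two.
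\end{itemize}

Let $\Z_x$ be the set of even integers if $x$ is black, of odd integers if $x$ is white, and of all integers if $x$ is empty. We identify parities with colours accordingly.

{\bf Definition} A {\em potential} is a function on $T-v$ with $h(x)\in\Z_x$ and $|h(y)-\gamma_{xy}h(x)|\le1$ on every edge $xy$.

The existence of a potential does not depend on the arcs. Indeed, the fundamental group is freely generated by loops round $p_1$ and $p_2$ whose product goes round $v$. Their gains have centres $4k$ and $4k\pm2$, and $D$ is transitive on such pairs. So two choices of arcs differ by substitutions $h(x)\mapsto\gamma_xh(x)$ with $\gamma_x\in D$.

\begin{lemma}\label{lm:potential}
The vertex $v$ is live if and only if there is a potential.
\end{lemma}

Proof: ($\Rightarrow$) In some completion the black clusters $K_1,K_2$ of the terminals in $T-v$ are distinct and both adjacent to $v$. Draw the $i$th arc alongside a path from $v$ through $K_i$ to $t_i$, so that it crosses only edges with an end in $K_i$. Put $h=2$ on $K_2$, $h=0$ on the other black vertices, and $h=1$ on the white vertices. The $i$th reflection fixes the value on $K_i$, and no edge joins $K_1$ to $K_2$, so $h$ is a potential.

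($\Leftarrow$) Colour by the parity of $h$. The gain of $\Delta_i$ moves the even number $h(t_i)$ by at most $3$, and so fixes it. Thus $h(t_1)\equiv0$ and $h(t_2)\equiv2\pmod4$. Since $h$ is constant modulo $4$ on a black cluster, the terminals lie in different clusters of $T-v$.

Suppose that the cluster of $t_i$ is not adjacent to $v$. As $T$ is a triangulation, a white cycle separates $v$ from $t_i$, and hence from $p_i$. The gain of a white cycle fixes an odd value of $h$. No translation by $\pm4$ or reflection with even centre does so. Hence both clusters are adjacent to $v$, and $v$ is live. $\Box$

To remove the reflections we pass to a double cover $A$ of $T-v$. Its vertices are the pairs $(x,\eta)$ with $\eta=\pm1$, coloured like $x$. An edge $xy$ with gain $h\mapsto\epsilon h+4k$ lifts to edges from $(x,\eta)$ to $(y,\epsilon\eta)$, with weight $\omega=-\epsilon\eta k$. The weight changes sign when an edge is reversed, and also under $\sigma(x,\eta)=(x,-\eta)$.

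The graph $A$ is connected and is drawn on the double cover of the sphere branched at $p_1$ and $p_2$. This is again a sphere, on which $v$ has two preimages $v_1,v_2$ exchanged by $\sigma$. By the list of gains above, the weight $\omega(W)$ of a closed walk is its winding number in the sphere minus $v_1,v_2$. A {\em ring} is a cycle of weight $1$. We name the two points so that every ring has $v_1$ on its left and $v_2$ on its right.

From now on $x,y$ may also denote vertices of $A$. A {\em height} on a subgraph of $A$ is a function with $g(x)\in\Z_x$ whose {\em increments}
\[
g(y)-g(x)+4\omega(xy)
\]
all lie in $\{-1,0,1\}$. Through $g(x,\eta)=\eta h(x)$, potentials correspond to heights on $A$ with $g(\sigma x)=-g(x)$. The increments round a ring add up to $4$, so the colour of a height changes at least four times on it.

A {\em run} of a walk is a maximal stretch of black vertices or of white vertices, read cyclically if the walk is closed. The {\em size} of a walk is its number of runs plus its number of visits to empty vertices. A ring is {\em thin} if every completion has fewer than four colour changes on it. By inspection, a thin ring either has at most three vertices, all empty, or has at most one run of each colour and at most two empty vertices. If it has a black run, all its empty vertices are adjacent to that run.

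For an edge $xy$ and $\beta\in\Z_x$, let $f_{xy}(\beta)$ be the largest element of $\Z_y$ not exceeding $\beta+1-4\omega(xy)$. Let $f_W$ be the composition of these maps along a walk $W$ from $x$ to $y$. It is non-decreasing, it satisfies $f_W(\beta+2)=f_W(\beta)+2$, and every height has $g(y)\le f_W(g(x))$. Moreover
\begin{equation}\label{eq:cost}
f_W(\beta)=\beta+k-4\omega(W).
\end{equation}
Here the {\em cost} $k$ is the number of colour changes obtained by starting with the colour of $\beta$ and giving each later empty vertex the colour opposite to its predecessor. By induction along $W$, no completion with the same first colour has more changes. Consequently, for a ring $R$ through $x$, we have $f_R(\beta)<\beta$ if and only if $R$ is thin once $x$ has the colour of $\beta$.

The next lemma will let us deal with the condition $g(\sigma x)=-g(x)$.

\begin{lemma}\label{lm:middle}
Let $\sigma$ be an involution of the sphere exchanging $v_1$ and $v_2$. Let $F$ be a strongly connected digraph with at least one arc, drawn without crossings, which $\sigma$ maps to itself with the arcs reversed. Suppose that every directed cycle has $v_1$ on its left and $v_2$ on its right. Then some directed cycle contains a vertex and its image.
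\end{lemma}

Proof: For a face $a$, let $\phi(a)$ be the number of directed cycles with $a$ on their left minus the number with $a$ on their right. Then $\phi(\sigma a)=-\phi(a)$. Every arc lies on a directed cycle, so $\phi$ is strictly larger on the left of an arc than on its right.

Let $L$ consist of the faces with $\phi>0$, together with one face from each pair $a\ne\sigma a$ with $\phi=0$. Every arc on the boundary of $L$ has $L$ on its left, so this boundary splits into directed cycles. The indicator function of $L$ differs by a constant from the sum of the indicators of their left sides. Evaluating at $v_1$ and $v_2$ shows that there is exactly one such cycle, say $R$.

The discs $L$ and $\sigma L$ have no face in common. If $R$ and $\sigma R$ were disjoint, a path between them would contain an arc outside both discs. The faces on its two sides would both have $\phi=0$, which is impossible. So $R$ meets $\sigma R$. $\Box$

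Call the colouring {\em slack} if no ring is thin, or becomes thin when one empty vertex of $A$ is coloured.

\begin{lemma}\label{lm:slack}
Suppose that the colouring is slack and there is no potential. Then there are a vertex $x$ of $A$, a walk $W_1$ from $x$ to $\sigma x$, and a walk $W_2$ back to $x$, such that $W_1W_2$ has size at most $8$ and one of the following holds.\\
(i) $W_1$ is entirely white.\\
(ii) $\omega(W_1W_2)=1$, and each $W_i$ has at most two colour changes in any completion in which $x$ and $\sigma x$ are black. Moreover $x$ is black, or $x$ is empty and the interior of $W_1$ is white.
\end{lemma}

Proof: First, $f_W(\beta)\ge\beta$ for every closed walk $W$. For rings this is slackness, and when $\omega(W)\le0$ it follows from (\ref{eq:cost}). The general case follows by removing closed subwalks one at a time.

For $\beta\in\Z_x$, let $(x,\beta)$ be a Boolean literal with the intended meaning $g(x)\le\beta$. Declare its negation to be $(\sigma x,\beta^*)$, where $\beta^*=-\beta-\delta$, with $\delta=1$ if $x$ is empty and $\delta=2$ otherwise. Impose the implications
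\[
(x,\beta)\Rightarrow(x,\beta')\quad(\beta'>\beta),\qquad
(x,\beta)\Rightarrow(y,f_{xy}(\beta)).
\]
Their contrapositives follow by chaining them. For the second kind, $f_{xy}(\beta)^*\le-\beta-2+4\omega(xy)$, and the edge from $\sigma y$ to $\sigma x$ has weight $\omega(xy)$. It therefore carries $f_{xy}(\beta)^*$ to a value at most $-\beta-1$, and hence at most $\beta^*$.

Suppose that an assignment satisfies all the implications. If every literal at $x$ were true then, by connectivity, so would be every literal at $\sigma x$, which is absurd. By negation, they are not all false either. So there is a least $\beta=g(x)$ with $(x,\beta)$ true, and $g$ is a height with $g(\sigma x)=-g(x)$.

There is no potential, so the system is unsatisfiable. By compactness and the criterion for 2-satisfiability \cite{APT}, some literal and its negation imply each other. Let $\Sigma$ be their strongly connected class. It is closed under negation. By the first paragraph it contains at most one literal $(x,\beta_x)$ at each vertex $x$.

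Let $F$ be the digraph on these vertices whose arcs are the directed edges with $f_{xy}(\beta_x)=\beta_y$. It is strongly connected, and $\sigma$ maps it to itself with the arcs reversed. By (\ref{eq:cost}), a closed directed walk has cost $4\omega$. Entering an empty vertex always costs $1$, so a closed walk of cost zero stays in one cluster. A cluster that meets $F$ lies in $F$, with its edges usable in both directions at no cost. No other edge is usable in both directions.

If $\sigma$ preserves a cluster of $F$, take $W_1$ and $W_2$ inside it. Otherwise replace the clusters of $F$ by spanning trees, symmetrically under $\sigma$, and shrink these trees to points. Each directed cycle of the resulting digraph expands to a cycle of positive cost, which must be a ring of cost $4$. So lemma \ref{lm:middle} applies. After a free detour inside a cluster if necessary, it gives a closed directed walk $W_1W_2$ of cost $4$ through some $x$ and $\sigma x$. Each run of this walk is entered at cost $1$ or follows an empty vertex, so its size is at most $8$.

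Put $\beta=\beta_x$ and let $k_i$ be the cost of $W_i$. Exchanging $x$ and $\sigma x$ if necessary, assume $k_1\le k_2$. Since $f_{W_1}(\beta)=\beta^*$, equation (\ref{eq:cost}) gives
\[
2\beta+\delta+k_1\equiv0\pmod4.
\]
If $k_1=0$ then $x$ is white, and (i) holds. If $k_1=1$ then $x$ is empty and $\beta$ is odd. The last step is the only one paid for, so the interior of $W_1$ is white. Also $\beta^*$ is even and $k_2=3$, so $W_2$ with black ends has at most three changes, and hence at most two. If $k_1=2$ then $x$ is black and $k_2=2$. In both of these cases (ii) holds. $\Box$

\medskip
Proof of theorem \ref{th:main}: Suppose that $v$ is dead but not trapped. Make forced moves until none remains. We have a planar position $G$ in which $v$ is dead, is not enclosed, and has no forced move. The terminals are non-adjacent and lie in the component of $v$, and we discard the other components. By lemma \ref{lm:enclosed}, attaching the two pendant vertices creates no enclosure or forced move. So we may form $T$ with its normal colouring.

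We need one observation, for the normal colouring with at most one further vertex coloured. {\em Let $W$ be a closed walk in $A$ of non-zero weight. If every non-white vertex of its projection lies in, or is adjacent to, a single black cluster $K$ of $T-v$, then $v$ is enclosed in the corresponding position.}

To see this, note that the gain of the projection is a non-trivial translation. If an arc from $v$ to $p_1$ avoided the projection, the latter would be homotopic to a power of a loop round $p_2$, whose gain has order at most two. So the projection separates $v$ from $p_1$, and likewise from $p_2$. Let $U$ be the set of empty vertices in the same complementary region as $v$. Each $y\in\Gamma(U)$ is reached from $U$ by a path of $T$ with black interior, and this path meets the projection. Hence $y$ is adjacent to $K$ or is a terminal in $K$. If $K$ contains no terminal then $\Gamma(U)$ is a clique. If it contains one, that terminal surrounds $U$. If it contains both, they are adjacent in the position. This proves the observation.

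No two empty vertices are adjacent, so a thin ring with no black run has at most one empty vertex, and every empty vertex has a black neighbour. Thus the observation applies to every thin ring. A ring that became thin on colouring one vertex would stay thin on colouring its image in the same way, and would give a forced move. Hence the normal colouring is slack. By lemma \ref{lm:potential} there is no potential, so lemma \ref{lm:slack} applies.

Case (i) is impossible, since no two white vertices are adjacent. In case (ii), suppose first that $x$ is empty. The gain of the projection of $W_1$ is a reflection, so this projection separates $p_1$ from $p_2$. Its only non-white vertex is the one below $x$. Cutting that vertex disconnects the terminals, so shorting it is forced, a contradiction.

Now suppose that $x$ is black. Then $W_i$ has no interior black vertex, since colouring all empty vertices white would give four changes. Each empty vertex of $W_i$ is next to an end, since otherwise it lies between two white vertices and colouring it black gives four changes. So the observation applies to $W_1W_2$, and $v$ is enclosed, again a contradiction. This proves the theorem for vertices.

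Finally let $e=uw$ be a dead edge. If $u$ and $w$ have a terminal as a common neighbour, $z$ is enclosed in $G_e$. Otherwise cutting each of their common neighbours in $G$ is forced, because shorting it would make $\Gamma(z)$ a clique. After these moves, a maximal connected set of shorted vertices of the board that touches both $u$ and $w$ touches no other remaining vertex. Delete all such sets, and the board edge $uw$ if there is one, and draw the path $uzw$ along one of the deleted routes. This shows that we have reached a planar position. In it $z$ is dead, and therefore trapped. $\Box$

\section{Dead edges and vertices in linear time}

\begin{theorem}\label{th:linear}
Let a planar position be given by a planar board on $n$ vertices together with its black and white vertices. After $O(n)$ preprocessing on a word RAM, one can decide in constant time whether any given non-terminal vertex or edge of the position is dead. In particular, all dead vertices can be listed in time $O(n)$.
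\end{theorem}

Example 1 shows that the reason for a death can stretch across the board. We first show that it is always made up of small rings.

\begin{lemma}\label{lm:small}
Suppose that a colouring of $A$, not necessarily symmetric under $\sigma$, admits no height. Then every completion has fewer than four colour changes on some ring whose size, in the given colouring, is at most $16$.
\end{lemma}

Proof: Say that a closed walk $Z$ {\em blocks} if $f_Z(\beta)<\beta$ for all $\beta$. By monotonicity this does not depend on the starting point.

Let $H$ be an edge-minimal subgraph with no height. It contains a blocking walk. Indeed, let $g(y)$ be the infimum of $f_W(\beta)$ over walks $W$ in $H$ ending at $y$ and permitted initial values $\beta\in\{0,1\}$. If $g$ were finite it would be a height. So arbitrarily negative values occur. A shortest walk giving a sufficiently negative value visits some vertex twice with values of the same parity, the second being smaller. The part between these visits blocks.

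Let $Z$ be a shortest blocking walk in $H$. Suppose that it splits at a repeated vertex $x$ into closed walks $Z'$ and $Z''$. Each has a $\beta$ with $f(\beta)\ge\beta$, and no $\beta$ serves for both. Since $f(\beta+2)=f(\beta)+2$, the vertex $x$ is empty, one of $f_{Z'},f_{Z''}$ is rounding down to an even number, and the other is rounding down to an odd number. Thus each half acts exactly as if $x$ were coloured, and the two colours are opposite.

No vertex is visited three times. Otherwise $Z$ would consist of three closed walks, each acting as a rounding. Two different roundings would together form a shorter blocking walk, while three equal ones would not block.

Split $Z$ at a repeated vertex, split the halves likewise, and continue until no piece has a repeated vertex. The pieces form a tree whose edges are the split vertices. Let a piece $M$ have split vertices $x_1,\ldots,x_m$. Then $Z$ is $M$ with closed walks $Z_j$ inserted at the $x_j$. Each $Z_j$ acts as a colour on $x_j$, which we call the colour {\em prescribed for $M$}. With these colours $M$ blocks, so it is a thin ring.

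The two pieces at a split vertex have opposite prescribed colours there. Given a completion, direct each tree edge towards the piece whose prescription the completion follows. A sink of the tree is then a ring with fewer than four changes. It remains to show that $m\le6$ for every piece, since it then has at most $8$ empty vertices and at most $8$ runs.

Suppose $m\ge7$, and let $M_j$ be the other piece at $x_j$. With its prescribed colours, $M$ has at most two runs and at most two empty vertices. Only empty vertices are visited twice by $Z$, and none three times. So, for at least five values of $j$, the ring $M_j$ meets $M$ only in $x_j$. Two of these, say $M_1$ and $M_2$, lie on the same side of $M$ and have $x_1,x_2$ in the same run. Let $P$ be a path from $x_1$ to $x_2$ in this run, and let $e$ be the other edge of $M$ at $x_1$. No $Z_j$ uses $e$, because the two other edges of $Z$ at $x_1$ belong to $M_1$.

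By minimality $H-e$ has a height $g$. At each $x_j$ we have $g(x_j)\le f_{Z_j}(g(x_j))$, so $g$ has the colour prescribed for $M$. Hence $g$ has a constant residue $r$ modulo $4$ on $P$. For the same reason, $g$ has the colours prescribed for $M_1$ at all its split vertices except $x_1$. Recolouring $x_1$ would therefore leave at most two changes on $M_1$. So $g$ has exactly four changes there, all with increment $+1$, and two of them are at $x_1$. It follows that $x_1$ is the only vertex of $M_1$ with residue $r$. The same holds for $x_2$ on $M_2$.

Say that $M_1$ and $M_2$ lie on the $v_2$ side of $M$; the other case is symmetric. Then $x_1$ is strictly on the $v_1$ side of $M_2$, and $x_2$ is strictly on the $v_1$ side of $M_1$. So neither lies on the boundary of the face of $M_1\cup M_2$ containing $v_2$. That boundary contains a ring, which therefore misses the residue $r$. But a height takes all four residues on every ring. $\Box$

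This lets us replace integers by finitely many labels. A {\em belt} for $v$ is a closed walk in $T-v$ of length at most $40$ whose gain modulo $8$ is $h\mapsto h+4$. Let $\Lambda(v)$ be the union of the belts for $v$. Let $B(v)$ be the subgraph of $T$ induced by the vertices at distance between $1$ and $32$ from $v$. A {\em labelling} of a subgraph of $T-v$ is a function $h$ into $\Z/8$, of the correct parity at coloured vertices, with $h(y)-\gamma_{xy}h(x)\in\{-1,0,1\}$ modulo $8$ on every edge.

\begin{lemma}\label{lm:finite}
Suppose that the colouring differs from the normal one only within distance $3$ of $v$. Then $v$ is live if and only if $\Lambda(v)\cup B(v)$ has a labelling.
\end{lemma}

Proof: ($\Rightarrow$) Reduce a potential modulo $8$.

($\Leftarrow$) Let $S$ be the part of $A$ above $\Lambda(v)\cup B(v)$. The labelling lifts to a function $g$ on $S$ with $g(\sigma x)=-g(x)$ and increments $-1,0,1$ modulo $8$. Extend its parities to a completion $c$ of $A$. On a ring in $S$ the increments add up to $4$ modulo $8$, so $c$ has at least four changes there.

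Distances below are measured between projections in $T$. Every cluster with more than one vertex lies within distance $4$ of $v$. Hence a walk of size at most $k$ either has only one-vertex runs, and so has at most $k$ vertices, or lies within distance $k+4$ of $v$. In particular, a ring of size at most $18$ projects to a belt of length at most $18$ or lies within distance $22$ of $v$. All such rings lie in $S$, so by lemma \ref{lm:small} there is a height on $A$.

Call an empty vertex of $A$ {\em fixed} if all heights give it the same colour. Give a fixed vertex $y$ the other colour, both in the colouring and in $c$, and apply lemma \ref{lm:small}. The ring obtained has size at most $18$ in the original colouring, so the unaltered $c$ has at least four changes on it. Therefore $y$ lies on this ring, and $c$ gives $y$ its fixed colour.

Now colour every fixed vertex with its fixed colour. The result is symmetric, because $x\mapsto-g'(\sigma x)$ is a height whenever $g'$ is. It has the same heights as before and no fixed vertices, so it is slack. Suppose that $v$ is dead. Then there is no potential, and lemma \ref{lm:slack} gives $W_1$ and $W_2$.

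The walk $W_1W_2$ lies in $S$. If it contains no fixed vertex, it lies within distance $12$ of $v$, or it has only one-vertex runs and projects to a belt. Otherwise divide it at its fixed vertices into stretches, each of original size at most $11$. Each stretch lies within distance $15$ of $v$ or has length at most $10$. In the latter case it starts within distance $22$ of $v$, and so lies above $B(v)$, or it starts on a belt of length at most $18$. Traversing it out and back from that belt gives another belt.

The increments of $g$ along $W_1$ and $W_2$ have sums
\[
s_1\equiv4\omega(W_1)-2g(x),\qquad s_2\equiv4\omega(W_2)+2g(x)\pmod8.
\]
If $c$ makes $W_1$ entirely white, then $s_1=0$ and $g(x)$ is odd, which is impossible. So case (ii) holds and $g(x)$ is even. Then each $s_i$ is divisible by $4$ and satisfies $|s_i|\le2$, so $s_1=s_2=0$. But $s_1+s_2\equiv4\pmod8$. $\Box$

\medskip
We use two known results about a fixed formula of monadic second-order logic (MSO) with free vertex variables, on vertex-labelled graphs of bounded treewidth. The satisfying tuples can be listed in time linear in the size of the graph plus the size of the output \cite{FFG}. After linear preprocessing, any given tuple can be tested in constant time \cite{Kazana}. Both results work through an encoding of the graph by a binary tree, on which a linear order is MSO-definable. A formula may therefore select the least tuple with a given property.

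\medskip
Proof of theorem \ref{th:linear}: The cases of adjacent or disconnected terminals are trivial, and components without terminals are dead. So we may construct $T$.

{\em Edges.} An edge $t_iw$ is live exactly when $w$ is. An edge between two neighbours of a terminal is dead. For any other edge $uw$, let $v$ be a common black neighbour of $u$ and $w$ in $T$. Colour white every empty vertex, other than $u$ and $w$, that is adjacent to a common black neighbour. Such a vertex is adjacent in $G$ to both $u$ and $w$, so it lies on no induced path through $uw$. Also colour white the common black neighbours other than $v$. Now $uw$ is live if and only if $v$ is live in this colouring, and lemma \ref{lm:finite} applies.

{\em Gains.} Call the side of a cycle containing $p_2$ its outside. Modulo $8$, the gains form the abelian group of maps $\pm h$, $\pm h+4$. The gain of a cycle has the minus sign exactly when $p_1$ is inside, and the term $4$ exactly when $v$ is inside. This description makes sense for every vertex $v$. Any two assignments of gains to edges with these values on cycles differ by substitutions at the vertices. We therefore count such an assignment as part of a labelling. If two subgraphs intersect in a cycle or are disjoint, the cycle space of their union is spanned by their own cycle spaces. Labellings that agree on the intersection then combine into a labelling of the union.

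{\em Regions.} The {\em depth} $d(x)$ is the distance from $t_2$ in $T$. A {\em region of level $i$} is a component of the subgraph induced by the vertices of depth at least $i$. For a closed walk avoiding a region $C$, being a belt for $v$ does not depend on the choice of $v\in C$. Depths on a belt differ by at most $20$. A belt for $v$ contains a cycle with $v$ inside, so it has a vertex of depth less than $d(v)$.

For a region $C$ of level $i$ and $v\in C$ we define subgraphs with
\[
\Lambda(v)=O_C\cup I_C(v),\qquad O_C\cap I_C(v)=Q_C.
\]
Suppose first that some belt has its greatest depth in $[i-42,i-22]$. Choose a cycle $Q_C$ in such a belt, with $C$ inside. Let $O_C$ be the part of $\Lambda(v)$ on or outside $Q_C$, and $I_C(v)$ the part on or inside it. If there is no such belt, let $Q_C$ be empty, let $O_C$ be the union of the belts with greatest depth less than $i-42$, and let $I_C(v)$ be the union of the others. These two unions are disjoint.

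In both cases the belts contributing to $I_C(v)$ have all depths at least $i-82$. Those contributing to $O_C$ have all depths at most $i-2$. This last bound is clear except for a belt lying strictly outside $Q_C$, and such a belt meets a shortest path from $Q_C$ to $t_2$. Hence $O_C$ and its labellings do not depend on $v\in C$.

{\em Tables.} The {\em table} of $C$ is the set of labellings of $Q_C$ that extend to $O_C$. It has bounded size. For levels $i\le0$ both graphs are empty, and the table contains the empty labelling. For $i>0$, let $C'\supseteq C$ be the region of level $i-100$. The depth bounds give $O_{C'}\subseteq O_C$. Thus $O_C$ is the union of $O_{C'}$ and
\[
J=O_C\cap I_{C'}(v),
\]
these two meet in $Q_{C'}$, and $Q_C\subseteq J$. A labelling of $Q_C$ is in the table of $C$ exactly when it extends to a labelling of $J$ whose restriction to $Q_{C'}$ is in the table of $C'$.

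{\em Queries.} For a vertex query put $u=v$. For an edge query use $u$ and $v$ as above. Let $C$ be the region of level $i=d(u)-34$ containing $u$. Then $B(v)$, and any recolouring, lie in $C$ and avoid $O_C$. By lemma \ref{lm:finite}, $v$ is live exactly when $I_C(v)\cup B(v)$ has a labelling whose restriction to $Q_C$ is in the table of $C$.

{\em Running time.} The choice of $Q_C$, the table step and the query all involve only depths in $[i-200,i+200]$. Define the $i$th {\em slice} from the barycentric subdivision of $T$, whose nodes are the vertices, edges and triangles of $T$. Keep the nodes all of whose vertices have depth in this range, and contract each component of the rest. Mark the nodes containing $p_1$ and $p_2$, and record types, colours and depths relative to $i$.

A slice is planar and has bounded radius, so it has bounded treewidth \cite{RS}. The regions of all levels can be found in linear time by working up from the deepest level. The contracted parts of a slice are one shallow component and the components corresponding to regions of level $i+201$. Hence all the slices have total size $O(n)$ and can be built in time $O(n)$.

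Two nodes are on the same side of a cycle in the kept part exactly when they remain connected after the nodes of that cycle are deleted. So `inside' is MSO-definable on a slice. Therefore so are belts, the subgraphs used above, and the existence of a labelling with given values on $Q_C$ and $Q_{C'}$. So too are the choice of $v$ and the recolouring for an edge $uw$. The cycles enter as tuples of bounded length, and finitely many fixed formulas suffice.

In the $i$th slice, list each vertex of depth $i$ together with its least admissible cycle, if it has one. This supplies all the $Q_C$ in linear time. There are $O(n)$ regions, and each table, computed in order of level, takes a bounded number of constant-time tests. So does each query. $\Box$

\subsection{Discussion}

The constants in theorem \ref{th:linear} are very large. On a board of ordinary size one would use the elementary procedure of theorem \ref{th:sound}, which by theorem \ref{th:main} gives the same answers.

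In the terminology of \cite{Steane}, a vertex $x$ threatens $v$ when the neighbourhood of $v$ is a clique in $G-x$, and supports $v$ when it is a clique in $G\ast x$. These are special cases of a move at $x$ killing $v$. Planar positions are closed under moves, so on a planar board at most $2n$ applications of theorem \ref{th:linear} find every move that kills a vertex, and every vertex it kills, in time $O(n^2)$.

\section{Conclusion}

The criteria of \cite{Steane} for dead edges and vertices use at most one forced move. Allowing any number gives a polynomial test that is sound on every graph and exact in every planar position (theorems \ref{th:sound} and \ref{th:main}). Linearly many moves can be necessary, and exactness can fail with one crossing. In planar positions the obstructions are built from rings of bounded size, which leads to a linear-time algorithm (theorem \ref{th:linear}). We do not know whether probing a bounded number of vertices at a time gives an exact test for boards on each fixed surface.

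\end{document}
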